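\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\tomato}{{\textsc{ToMATo}}}
\newcommand{\tomatomp}{{\textsc{ToMAToMP}}}
\newcommand{\dgm}{{\rm Dgm}_0}
\newcommand{\death}{{\rm death}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xn}{\hat{X}_n}
\newcommand{\m}{\mathrm{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Robustness of \tomatomp: A Short and Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \tomatomp\ algorithm of Andrianirina and Carri\`ere clusters a dataset equipped with several functions: it runs \tomato\ along a family of diagonal lines, matches the resulting persistence diagrams, and lets the lines vote. Its robustness theorem was derived from the bottleneck stability of persistence diagrams and from a stability theorem for \tomato\ clusters. \textbf{In this article, we give a one-page proof that uses neither result, and no homology.} It rests on one lemma about two connected components of a graph, and it improves the constant $1/16$ in the hypothesis to $1/2$. As in the original argument, uniqueness of the matchings concerns the prominent points, and clusters are counted by their labels. The printed statement can also be read as asserting uniqueness on all points, or that no cluster is empty. We show by small examples that both of these readings are false, and we give a sufficient condition for all clusters to be non-empty.
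\end{abstract}

%--------------------------------------------------
\section{Introduction}

Topological clustering groups data points around the prominent modes of a function. Its standard algorithm, \tomato~\cite{CGOS}, reads these modes off a persistence diagram (PD). Andrianirina and Carri\`ere~\cite{AC} recently extended it to several functions. Their algorithm, \tomatomp, computes one \tomato\ clustering per diagonal line, carries cluster labels from each line to the next by matching PDs, and gives every data point its most frequent label.

Their main result~\cite[Theorem 2]{AC} assumes that the lines are close, and that the prominent PD points are well separated from the noise and from each other. It concludes that the matchings are unique bijections on prominent points, that there is one cluster per prominent point, and that each cluster contains the intersection of the corresponding \tomato\ cores.

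\paragraph{Limitations of the existing proof.} The proof in~\cite{AC}, which is the only one we know of, has three ingredients. The first is the bottleneck stability of PDs under a change of line~\cite{Landi}, itself a consequence of the algebraic stability theorem. The second is a stability theorem for \tomato\ clusters, drawn from~\cite[Theorem 10.1]{CGOS} and~\cite[Theorem 84]{RS}. The third is an induction over the lines, which identifies the matching between PDs with the bijection between clusters given by that theorem. The first ingredient is stronger than necessary, and the other two are not needed. Moreover, the identification in the third can fail (Section~\ref{sec:examples}).

\paragraph{Contributions.} We argue directly on the graph.
\begin{enumerate}
\item[$(i)$] We prove the robustness theorem from the definitions, under a weaker hypothesis (Theorem~\ref{thm:main}). Bottleneck stability is replaced with a one-paragraph construction of a single nearby PD point (Lemma~\ref{lem:summits}). Cluster stability and the induction are removed.
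\item[$(ii)$] We show that two stronger readings of the statement in~\cite{AC} are false. In particular, under all the hypotheses made there, the vote can leave a cluster empty (Section~\ref{sec:examples}). We then give an extra assumption that prevents this (Proposition~\ref{prop:nonempty}).
\end{enumerate}

\paragraph{Related work.} The statement of Lemma~\ref{lem:summits} is not new: it is the degree-$0$ case of the Hausdorff stability of Cohen-Steiner, Edelsbrunner and Harer~\cite{CEH}, who derive it from rank inequalities; see also~\cite{DFL} for stability in degree $0$. We know of no earlier source for our proof of it. Turning nearby points into a bijection by means of a separation assumption follows the Easy Bijection Lemma of~\cite{CEH}, and the same disjoint balls appear in~\cite{AC}. Bottleneck stability also has elementary proofs~\cite{CEM,ST}, which interpolate between two functions and follow the persistence pairs through every change of order. Theorem~\ref{thm:main} needs no interpolation, but we borrow that idea for a boundary case (Proposition~\ref{prop:sup}). Formula~\eqref{eq:slice} for slices is classical~\cite{Cerri}. Compatible matchings, and the use of incomparability to control endpoints on nearby lines, come from~\cite{LCB}. Finally, our first example exploits the known instability of the mode attached to a PD point~\cite{BBW,RSL}.

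\paragraph{Plan.} Section~\ref{sec:background} fixes the definitions, Section~\ref{sec:tomatomp} states the results, Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes. The proof of Theorem~\ref{thm:main} is at the beginning of Appendix~\ref{app:proofs}.

%--------------------------------------------------
\section{Background}\label{sec:background}

In this section, we set up PDs and slices in terms of paths. Throughout, $\Xn$ is a finite dataset and $G$ is a graph with vertex set $\Xn$. Paths and components are taken in $G$. The PDs are those on which the algorithm operates, namely those computed on $G$; an ambient space $X\supseteq\Xn$ only supplies the function values.

\paragraph{Persistence diagrams.} Let $F:\Xn\to\R$. Sort the vertices by decreasing value of $F$, breaking ties arbitrarily, and call $u$ \emph{older} than $v$ if it comes first. By the elder rule, a vertex $v$ is born at $F(v)$ and dies at
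\begin{equation}\label{eq:death}
\death_F(v):=\max\Big\{\min_\gamma F \ :\ \gamma \text{ is a path from $v$ to an older vertex}\Big\},
\end{equation}
where $\max\emptyset=-\infty$. Its \emph{prominence} is $F(v)-\death_F(v)$. The PD $\dgm(F)$ is the multiset of the points $(F(v),\death_F(v))$ of positive prominence.\footnote{It does not depend on how ties are broken: for $t\leq s$, the number of points with birth $\geq s$ and death $<t$ is the number of components of $\{F\geq t\}$ that meet $\{F\geq s\}$.} We call the oldest vertex of a set its \emph{summit}. By~\eqref{eq:death}, the summit of a component of $\{F>t\}$ has death at most $t$.

\begin{definition}[\cite{CGOS}]
For $0\leq d_1<d_2$, a PD is \emph{$(d_1,d_2)$-separated} if none of its points has prominence in $[d_1,d_2]$. Its points of prominence larger than $d_2$ are then called \emph{prominent}.
\end{definition}

\paragraph{\tomato.} Given $\tau>0$, \tomato\ partitions $\Xn$ into one cluster for each point of $\dgm(F)$ of prominence at least $\tau$. This specification is all that Theorem~\ref{thm:main} uses. For completeness, Appendix~\ref{app:tomato} checks it against the pseudo-code.

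\paragraph{Diagram distances.} A \emph{matching} between two PDs is a partial injection from one to the other. A matched pair $(\xi,\xi')$ is charged $\|\xi-\xi'\|_\infty$, where two infinite deaths differ by $0$. An unmatched point is charged half its prominence. For $1\leq q\leq\infty$, the \emph{cost} of a matching is the $q$-norm of its list of charges. A matching of least cost is said to \emph{achieve the $q$-th diagram distance}.

\paragraph{Slices.} Let $f_1,\dots,f_p:\Xn\to\R$ and $\one=(1,\dots,1)\in\R^p$. A \emph{diagonal line} is parametrized as $\varphi(t)=a+t\one$, with base point $a$ orthogonal to $\one$. Its \emph{slice} is the function $F$ with $\{F\geq t\}=\bigcap_j\{f_j\geq[\varphi(t)]_j\}$, that is,
\begin{equation}\label{eq:slice}
F=\min_{1\leq j\leq p}\,(f_j-[a]_j).
\end{equation}
Consider two diagonal lines at Euclidean distance $\eta=\|a-a'\|_2>0$, with slices $F,F'$. The coordinates of $a-a'$ sum to zero, so at least two of them are non-zero. Hence
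\begin{equation}\label{eq:close}
\|F-F'\|_\infty\leq\|a-a'\|_\infty<\eta.
\end{equation}
The norm used for the distance between lines is not specified in~\cite{AC}. Proposition~\ref{prop:sup} covers the other usual conventions.

\begin{definition}[\cite{LCB,AC}]
The \emph{bar} of $(b,d)\in\dgm(F)$ is the segment from $\varphi(b)$ to $\varphi(d)$. A matching between $\dgm(F)$ and $\dgm(F')$ is \emph{compatible} if, whenever it pairs $(b,d)$ with $(b',d')$, neither of $\varphi(b),\varphi'(b')$ is strictly smaller than the other in all coordinates, and the same holds for $\varphi(d),\varphi'(d')$. Here $\varphi(-\infty)=(-\infty,\dots,-\infty)$.
\end{definition}

%--------------------------------------------------
\section{\tomatomp: Voting Rule and Guarantees}\label{sec:tomatomp}

In this section, we describe the algorithm of~\cite{AC}, and then state the theorem and two complements.

\subsection{The voting rule}

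Let $\ell_1,\dots,\ell_L$ be diagonal lines, with base points $a_k$ and slices $F_k$, and let $\m_k$ be a matching between $\dgm(F_k)$ and $\dgm(F_{k+1})$. The matchings link the PD points, or equivalently their bars, into maximal \emph{chains}. These chains index the intervals of the MMA decomposition~\cite{LCB}, and \tomatomp\ uses them as labels.

The algorithm runs \tomato\ with threshold $\tau$ on every $F_k$. For a data point $x$, the line $\ell_k$ \emph{votes} for the chain that contains the PD point of the cluster of $x$. The output $\mathcal C_{\tomatomp}(x)$ is a chain with the most votes.

\subsection{Robustness of \tomatomp}

\begin{theorem}[{cf.~\cite[Theorem 2]{AC}}]\label{thm:main}
Suppose that consecutive lines are at distance $\eta>0$, and that every $\m_k$ is compatible and achieves the $q$-th diagram distance.
\begin{enumerate}
\item[(A1)] Assume that all the $\dgm(F_k)$ are $(d_1,d_2)$-separated. Let $P_k$ be the multiset of prominent points of $\dgm(F_k)$.
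\item[(A2)] Let $d^*$ be half the least $\|\cdot\|_\infty$-distance between two members of the same $P_k$, or $+\infty$ if there is no such pair. Assume that $\eta\leq\min\{\frac{d_2-d_1}{2},d^*\}$.
\end{enumerate}
Then, for any $d_1<\tau<d_2$:
\begin{enumerate}
\item[$(i)$] Each $\m_k$ restricts to a bijection $P_k\to P_{k+1}$. This bijection is unique: it depends neither on the choice of $\m_k$ nor on $q$. In particular, $N:=|P_k|$ does not depend on $k$.
\item[$(ii)$] Exactly $N$ labels take part in the vote, namely the chains $S_1,\dots,S_N$ of prominent points, and each $S_i$ labels exactly one \tomato\ cluster $K_k(i)$ on every line $\ell_k$. The output thus consists of the $N$ clusters $C_i:=\mathcal C_{\tomatomp}^{-1}(S_i)$.
\item[$(iii)$] Let ${\rm core}_k(i):=K_k(i)\cap\{F_k\geq t_{k,i}+3\eta\}$, where $t_{k,i}$ is the death of the point of $S_i$ on $\ell_k$. Then
\[
\bigcap_{k=1}^L{\rm core}_k(i)\ \subseteq\ \bigcap_{k=1}^L K_k(i)\ \subseteq\ C_i.
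\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:proofs} for the proof. The idea is that a prominent mode and an older mode that kills it remain, on the next line, in two different components just above the old saddle. The younger of the two summits then has nearly the same birth and death as the original mode. Separation makes this partner unique, compatibility forbids any other partner, and optimality forbids having none. The rest follows from the voting rule.

Two points in the wording matter. First,~\cite{AC} states that the matchings are unique, but argues this only for their restrictions to prominent points, as in $(i)$. Second, $(ii)$ does not assert that every $C_i$ is non-empty, and the argument in~\cite{AC} does not address this either. We do not prove these two stronger assertions, because both are false (Section~\ref{sec:examples}).

\subsection{Complements}

Neither of the next two results is used to prove Theorem~\ref{thm:main}.

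\paragraph{Non-empty clusters.} It is suggested in~\cite{AC} that modes stay in their cores when the lines are few and close together. The following is a precise version. It separates the births, and not only the PD points.

\begin{proposition}\label{prop:nonempty}
In Theorem~\ref{thm:main}, let $r:=L\eta$. Assume moreover that $2r\leq d_2-d_1$, and that the births of any two members of the same $P_k$ differ by at least $2r$. Then all of $C_1,\dots,C_N$ are non-empty.
\end{proposition}

\paragraph{Other distances between lines.} One may prefer to measure $\eta$ in the norm $\|\cdot\|_\infty$, or to use grid steps $a_{k+1}-a_k\in\pm\{0,\eta\}^p$ as in~\cite{LCB}. The second inequality in~\eqref{eq:close} is then no longer strict.

\begin{proposition}\label{prop:sup}
Allow arbitrary base points with $\|a_{k+1}-a_k\|_\infty\leq\eta$, and replace (A2) with $\eta\leq d^*$ and $2\eta<d_2-d_1$. Then Theorem~\ref{thm:main} still holds, with one exception: the bijection in $(i)$ need not be unique if $\eta=d^*$ and both $\eta$ and $-\eta$ are coordinates of $a_{k+1}-a_k$.
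\end{proposition}

%--------------------------------------------------
\section{Examples}\label{sec:examples}

In this section, we show that the restrictions above are necessary. Both examples satisfy the original hypothesis $\eta\leq\min\{\frac{d_2-d_1}{16},d^*\}$ of~\cite{AC}. They use two functions and the base points $a_k=(k,-k)$, so that $\eta=\sqrt2$ and $F_k=\min\{f_1-k,f_2+k\}$. A matching between consecutive lines is then compatible exactly when it moves births and deaths by at most $1$.

\paragraph{The vote can leave a cluster empty.} Let $G$ be the path $x_1,\dots,x_7$, and let $f_1=h+c$ and $f_2=h-c$, where
\[
h=(200,100,101,200,0,1,200),\qquad c=(3,4,4,4,4,4,7).
\]
Take the lines $k=1,\dots,7$. Then $F_k=h-|k-c|$. Its local maxima are $x_1,x_4,x_7$, with values in $[194,200]$. Each PD has three points: a point $E$ with death $-\infty$, a point $A$ with death $F_k(x_2)=100-|k-4|$, and a point $B$ with death $F_k(x_5)=-|k-4|$. So the PDs are $(1,90)$-separated, $N=3$ and $d^*=50$.

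Match the points that have the same name. This moves births and deaths by at most $1$, so it is compatible and costs at most $3$. Any other matching has a charge larger than $45$, so this one is optimal for every $q$.

For $1<\tau<90$, \tomato\ returns the same three clusters on all seven lines. However, $A$ belongs to the younger of $x_1$ and $x_4$, $E$ belongs to the oldest of the three maxima, and $B$ belongs to the remaining one. The votes are therefore as follows.
\begin{center}
\begin{tabular}{|l|ccc|c|}
\hline
\tomato\ cluster & $k=1,2,3$ & $k=4,5$ & $k=6,7$ & Winner\\
\hline
$\{x_1,x_2\}$ & $E$ & $A$ & $A$ & $A$\\
$\{x_3,x_4,x_5\}$ & $A$ & $E$ & $B$ & $A$\\
$\{x_6,x_7\}$ & $B$ & $B$ & $E$ & $B$\\
\hline
\end{tabular}
\end{center}
Every winner is unique, and \tomatomp\ returns only two non-empty clusters. Hence~\cite[Theorem 2$(ii)$]{AC} is false if it is read as counting non-empty clusters. The table also shows that the matching between PDs can differ from the bijection given by cluster stability, which here is the identity.

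\paragraph{Matchings need not be unique.} Let $G$ be a path on five vertices, with $f_1=(101,0,301,2,101)$ and $f_2=(99,0,300,0,101)$. The lines $k=0,1$ give
\[
F_0=(99,0,300,0,101),\qquad F_1=(100,-1,300,1,100).
\]
Both PDs contain $(300,-\infty)$. Their other points are $(99,0),(101,0)$ and $(100,-1),(100,1)$, respectively. All four distances from the first pair to the second equal $1$, so both ways of matching these pairs are compatible and optimal.

With $(d_1,d_2)=(110,200)$, these points are not prominent and $d^*=+\infty$. So uniqueness fails away from the prominent points. With $(d_1,d_2)=(1,90)$, they are prominent and $d^*=1$. If the distance between lines is measured in $\|\cdot\|_\infty$, then $\eta=1=d^*$, so the exception in Proposition~\ref{prop:sup} does occur.

%--------------------------------------------------
\section{Conclusion}\label{sec:conclusion}

The robustness theorem for \tomatomp\ follows from the elder rule and the voting rule, with no imported stability theorem. What it controls is the motion of PD points, which can differ from that of clusters. This leaves two questions.
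\begin{itemize}
\item How far can the assumptions of Proposition~\ref{prop:nonempty} be relaxed when there are many lines?
\item Would matching clusters by the overlap of their cores give a better guarantee? It would at least avoid the exchanges of labels in our first example.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AC} L.~Andrianirina and M.~Carri\`ere. ToMAToMP: Robust and multi-parameter topological clustering. arXiv:2605.14824, 2026.

\bibitem{BBW} P.~Bendich, P.~Bubenik and A.~Wagner. Stabilizing the unstable output of persistent homology computations. arXiv:1512.01700.

\bibitem{Cerri} A.~Cerri, B.~Di~Fabio, M.~Ferri, P.~Frosini and C.~Landi. Betti numbers in multidimensional persistent homology are stable functions. \emph{Math. Methods Appl. Sci.}, 36:1543--1557, 2013.

\bibitem{CGOS} F.~Chazal, L.~Guibas, S.~Oudot and P.~Skraba. Persistence-based clustering in Riemannian manifolds. \emph{J. ACM}, 60(6), 2013.

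\bibitem{CEH} D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.}, 37:103--120, 2007.

\bibitem{CEM} D.~Cohen-Steiner, H.~Edelsbrunner and D.~Morozov. Vines and vineyards by updating persistence in linear time. In \emph{Proc. 22nd Symposium on Computational Geometry}, pages 119--126, 2006.

\bibitem{DFL} M.~d'Amico, P.~Frosini and C.~Landi. Natural pseudo-distance and optimal matching between reduced size functions. \emph{Acta Appl. Math.}, 109:527--554, 2010.

\bibitem{Landi} C.~Landi. The rank invariant stability via interleavings. In \emph{Research in Computational Topology}, Springer, 2018. arXiv:1412.3374.

\bibitem{LCB} D.~Loiseaux, M.~Carri\`ere and A.~Blumberg. Multi-parameter Module Approximation: an efficient and interpretable invariant for multi-parameter persistence modules with guarantees. arXiv:2206.02026.

\bibitem{RSL} B.~Rieck, F.~Sadlo and H.~Leitte. Hierarchies and ranks for persistence pairs. arXiv:1907.13495.

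\bibitem{RS} A.~Rolle and L.~Scoccola. Stable and consistent density-based clustering via multiparameter persistence. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2005.09048.

\bibitem{ST} P.~Skraba and K.~Turner. Notes on an elementary proof for the stability of persistence diagrams. arXiv:2103.10723.

\end{thebibliography}

\appendix

%--------------------------------------------------
\section{Details on \tomato}\label{app:tomato}

The union-find form of \tomato~\cite{CGOS,AC} processes the vertices from oldest to youngest and groups them into \emph{entries}. The \emph{root} of an entry is its summit. A vertex $x$ with no older neighbor starts a new entry. Otherwise, $x$ joins the entry of a highest older neighbor. Then, for each older neighbor $y$ in turn, the entries of $x$ and $y$ are merged if they differ and the younger of their roots, $w$, satisfies $F(w)<F(x)+\tau$. The final entries are the clusters.

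The next lemma is standard. Part $(a)$ is the specification given in Section~\ref{sec:background}, and part $(b)$ is only used for Proposition~\ref{prop:nonempty}.

\begin{lemma}\label{lem:tomato}
$(a)$ The final roots are the vertices of prominence at least $\tau$. $(b)$ If all vertices of a component $C$ of $\{F>t\}$, other than its summit, have prominence less than $\tau$, then $C$ lies in one cluster.
\end{lemma}

\begin{proof}
$(a)$ Entries are connected. A vertex that never is a root has an older neighbor, hence prominence $0$. A root $w$ that is lost while $x$ is processed is joined to an older vertex within $\{F\geq F(x)\}$, so its prominence is at most $F(w)-F(x)<\tau$.

Conversely, suppose that a final root $v$ has prominence less than $\tau$. Some path in $\{F>F(v)-\tau\}$ joins $v$ to an older vertex, and one of its edges leaves the cluster of $v$. This edge was examined at its younger end $x$. At that time, one of the two roots was in the final cluster of $v$, and so had value at most $F(v)<F(x)+\tau$. The two entries were therefore merged, a contradiction.

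$(b)$ The run on $G$ begins with the run on the subgraph $\{F>t\}$. By~\eqref{eq:death}, the vertices of $C$ other than its summit have the same death in both graphs. By $(a)$ applied to the subgraph, $C$ then contains a single root, and so is a single entry.
\end{proof}

%--------------------------------------------------
\section{Proofs of Section~\ref{sec:tomatomp}}\label{app:proofs}

\paragraph{The younger of two summits.} The following lemma is the only stability statement that we need.

\begin{lemma}\label{lem:summits}
Let $\|F-F'\|_\infty\leq\eps$. Every $(b,d)\in\dgm(F)$ with $b-d>2\eps$ is within $\|\cdot\|_\infty$-distance $\eps$ of a point of $\dgm(F')$.
\end{lemma}

\begin{proof}
Let $v$ be the vertex of $(b,d)$, and let $U:=\{F'>d+\eps\}$. Since $F'(v)\geq b-\eps>d+\eps$, the vertex $v$ lies in a component $C$ of $U$. We have $F>d$ on $C$, so by~\eqref{eq:death} no vertex of $C$ is older than $v$ for $F$. Hence
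\[
b-\eps\leq\max_C F'\leq b+\eps.
\]
If $d=-\infty$, then $C$ is a component of $G$, and its summit for $F'$ gives the required point.

Otherwise, a path $\gamma$ in $\{F\geq d\}$ joins $v$ to a vertex $u$ that is older for $F$. Then $u\notin C$ and $F'(u)\geq b-\eps$, so $u$ lies in another component $C'$ of $U$. Now order the vertices by $F'$, and let $z$ be the younger of the summits of $C$ and $C'$. Its birth is $\min\{\max_C F',\max_{C'}F'\}\in[b-\eps,b+\eps]$. Its death is at most $d+\eps$, because it is the summit of a component of $U$. Its death is at least $d-\eps$, because $C\cup\gamma\cup C'$ joins it to the other summit within $\{F'\geq d-\eps\}$. So $z$ gives the required point.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We start with $(i)$. Fix $k$ and let $\eps:=\|a_{k+1}-a_k\|_\infty$. By~\eqref{eq:close} and (A2), we have $\|F_k-F_{k+1}\|_\infty\leq\eps$, $2\eps<d_2-d_1$ and $\eps<d^*$. Call a point of $\dgm(F_k)$ and a point of $\dgm(F_{k+1})$ \emph{close} if their distance is at most $\eps$.

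\emph{Step 1: closeness is a bijection $\sigma:P_k\to P_{k+1}$.} The prominences of two close points differ by at most $2\eps<d_2-d_1$, so both are prominent or neither is. A prominent point of either PD is close to at least one point of the other by Lemma~\ref{lem:summits}, and to at most one because $\eps<d^*$.

\emph{Step 2: $\m_k$ only pairs close points.} If $|t'-t|>\eps$, then the coordinates of $(a_{k+1}+t'\one)-(a_k+t\one)$ are all positive or all negative. Compatibility excludes this for matched births and for matched deaths. So, for each $\xi\in P_k$, either $\m_k(\xi)=\sigma(\xi)$, or both $\xi$ and $\sigma(\xi)$ are unmatched.

\emph{Step 3: the second case does not occur.} Otherwise, add all the missing pairs $(\xi,\sigma(\xi))$ to $\m_k$. Each addition replaces two charges larger than $d_2/2$ with one charge of at most $\eps$. Afterwards, all charges are at most $\max\{\eps,d_1/2\}<d_2/2$. The cost has thus strictly decreased, whether $q$ is finite or not, which contradicts optimality. Hence $\m_k=\sigma$ on $P_k$, and $(i)$ follows.

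We turn to $(ii)$ and $(iii)$. By $(i)$, the prominent points form $N$ chains, each with one point on every line. Since $d_1<\tau<d_2$, the \tomato\ clusters on $\ell_k$ correspond exactly to the points of $P_k$. This proves $(ii)$. Finally, if $x\in K_k(i)$ for all $k$, then every line votes for $S_i$ at $x$, so $x\in C_i$. This proves $(iii)$. \qed

\paragraph{Proof of Proposition~\ref{prop:nonempty}.}
Let $v$ be the vertex of the point of $S_i$ on $\ell_1$, and let $b:=F_1(v)$. By Theorem~\ref{thm:main}$(iii)$, it suffices to show that $v\in K_k(i)$ for each $k$.

Since $\|F_k-F_1\|_\infty<r$ and $2r\leq d_2$, the vertex $v$ lies in a component $C$ of $\{F_k>b-d_2+r\}$. On $C$ we have $F_1>b-d_2>\death_{F_1}(v)$, hence $F_1\leq b$ and $F_k<b+r$. So the summit $w$ of $C$ for $F_k$ satisfies $|F_k(w)-b|<r$. Its prominence exceeds $d_2-2r\geq d_1$, so it is prominent.

By Step 2, the birth of the point of $S_i$ on $\ell_k$ also differs from $b$ by less than $r$. As prominent births are at least $2r$ apart, that point is the point of $w$. Every other vertex of $C$ is joined to $w$ inside $C$, so its prominence is less than $(b+r)-(b-d_2+r)=d_2$, and hence less than $\tau$ by (A1). Lemma~\ref{lem:tomato}$(b)$ gives $v\in C\subseteq K_k(i)$. \qed

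\paragraph{Proof of Proposition~\ref{prop:sup}.}
Only $(i)$ needs a new argument. Call two points close if their distance is at most $\eta$. As before, $\m_k$ only pairs close points, and a point close to a prominent point is prominent.

For $0<t<1$, let $F^t:=(1-t)F_k+tF_{k+1}$. Lemma~\ref{lem:summits} assigns to each $\xi\in P_k$ a vertex whose point in $\dgm(F^t)$ is within $t\eta<d^*$ of $\xi$. This assignment is therefore injective. Let $t\to1$ along a sequence on which the assignment and the order of the vertices are constant. That order also sorts $F_{k+1}$, and for a fixed order, births and deaths are continuous in $t$ by~\eqref{eq:death}. In the limit we obtain an injection $\sigma:P_k\to P_{k+1}$ that pairs close points. By symmetry $|P_k|=|P_{k+1}|$, so $\sigma$ is a bijection.

If $\xi\in P_k$ is matched and $\m_k(\xi)\neq\sigma(\xi)$, then
\[
\|\xi-\m_k(\xi)\|_\infty\geq2d^*-\eta\geq\eta\geq\|\xi-\sigma(\xi)\|_\infty.
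\]
So replacing $\m_k$ with $\sigma$ on $P_k$ does not increase the charge of any matched $\xi$. If some prominent point were unmatched, this replacement would lower the cost, as in Step 3. Hence $\m_k$ restricts to a bijection $P_k\to P_{k+1}$.

Finally, compatibility confines the difference of two matched births, or of two matched finite deaths, to the interval between the least and the largest coordinate of $a_{k+1}-a_k$. Outside the exceptional case, this interval is shorter than $2d^*$, so each $\xi\in P_k$ has only one possible partner. \qed

\end{document}
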